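# Poisoning Noise-Free Data under Secret Excitation: Limitations of the Attacker and Calibrated DeePC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an attacker can do to the stored outputs of an unknown linear plant if the protected part of the dataset can be neither altered nor read. The plant is noise-free and minimal, with $m$ inputs and order at most $n$. Its initial state and offline input are secret and have a joint density. The attacker knows the plant and applies any measurable, randomized map to the unprotected outputs. For records of length at least $2n(m+1)+1$, we determine exactly which models of order at most $n$ can be forged: those that preserve the protected transfer matrix and every trajectory on which the unprotected outputs vanish. For $n>m$, this length is optimal. If the unprotected channels are right invertible, the forgeries form an explicit family of filters. For every plant, appending one isolated sample per unprotected channel reduces them to channel gains. Calibrated DeePC combines such a record with $n+1$ clean samples taken under random inputs. If no unprotected channel is identically zero, it almost surely either reports the attack or coincides with MPC for the true plant.

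## I. Introduction

Data-enabled predictive control (DeePC) [2] replaces the model in model predictive control (MPC) with a recorded trajectory, as justified by the Fundamental Lemma [3]. An adversary who edits the record can destabilize data-driven controllers or invalidate their certificates [4]–[6]. Defenses such as [7], [8] require a bound on the number of corrupted channels or entries.

Shinohara, Sandberg, and Johansson [1] remove this bound. In their setting, the input and some outputs are protected, and an omniscient attacker rewrites the other outputs. They prove that such poisoning cannot be detected with certainty and that the unprotected data have no worst-case value. Their Secure DeePC therefore relearns the unprotected outputs online. It needs observability from the protected outputs and at least $2(m+1)T_{\mathsf p}-1$ online samples, where $T_{\mathsf p}\ge n$ is the past horizon. Until then, it does not enforce constraints on the unprotected outputs.

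Encryption is among the means of protection named in [1], but the attacker there reads the protected data. We ask the following question: *if protected storage is also unreadable, which plants can the attacker still impersonate?*

Secret excitation is the idea behind physical and dynamic watermarking [9], [10], which test online measurements against a known model. The extension to unknown models in [11] addresses replay attacks. The distinction between reading and writing resources comes from [12], and [13] suggests watermarking and encryption against offline poisoning without analyzing them. The closest characterization that we know of is [14], which determines the time-varying affine maps of full-state data that preserve an anomaly score. Here the measurements may be partial, the attack may be nonlinear and noncausal, and the operator knows only an order bound.

For noise-free plants with a secret random initial state and input, we make three contributions.

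1. We characterize the forgeable models for $N\ge 2n(m+1)+1$ samples, a length that the usual DeePC assumptions already require. For $n>m$, a nonlinear attack breaks the characterization with one sample fewer.
2. We parametrize the forgeries when the unprotected channels are right invertible. If, in addition, the order is known and the protected outputs observe the state, the attacker can only multiply its channels by a constant matrix.
3. We give two storage rules that leave only channel gains undetermined. One works for every plant. The other withholds a single sample per channel and works for right-invertible channels. If no unprotected channel is zero and no alarm is raised, $n+1$ clean samples under random inputs then recover MPC, even with no protected output.

These results complement [1], whose attacker is stronger. Our attacker can also always force an alarm by destroying data.

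Section II states the problem. Section III characterizes the attacks, and Section IV presents the storage rules and the controller. Section V gives examples, and Section VI concludes.

*Notation.* Intervals consist of integers, $w^{[i,j]}=\operatorname{col}(w(i),\dots,w(j))$, and $\mathscr H_T(w)$ is the block Hankel matrix of depth $T$. A signal is persistently exciting (PE) of order $T$ if this matrix has full row rank. A polynomial row $\xi=\sum_j\xi_jz^j$ acts on signals by $(\xi w)(k)=\sum_j\xi_jw(k+j)$. The degree and leading coefficient of a rational vector are those of its expansion at $z=\infty$. Ranks and kernels of transfer matrices are taken over $\mathbb R(z)$, and *right invertible* means full row rank. We abbreviate "almost surely" as a.s.

## II. Problem Statement

This section describes the plant and the attacker, and collects the algebraic facts used later.

### A. System Description

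The plant
$$x(k+1)=\bar Ax(k)+\bar Bu(k),\qquad y(k)=\bar Cx(k)$$
is minimal, with $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$, and transfer matrix $\bar G$. The operator knows only that $\bar G\in\mathcal G_n$, the set of strictly proper $p\times m$ transfer matrices of McMillan degree at most $n$.

The outputs are split into a protected set $\mathcal S$, which may be empty, and an unprotected set $\mathcal U=\{1,\dots,q\}$, with $q\ge1$. Subscripts select the corresponding rows.

### B. Data Collection and Poisoning Attack

An offline experiment produces $(\mathbf u,\mathbf y)$ on $[0,N-1]$. The operator later retrieves $\mathbf D=(\mathbf u,\mathbf y_{\mathcal S},\tilde{\mathbf y}_{\mathcal U})$. The following assumption holds throughout.

**Assumption 1.** The vector $v=\operatorname{col}(x(0),\mathbf u)$ has a density, and
$$\tilde{\mathbf y}_{\mathcal U}=f(\mathbf y_{\mathcal U},\omega),$$
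where $f$ is Borel measurable and the attacker's randomness $\omega$ is independent of $v$.

The map $f$ may depend on the plant and on the law of $v$. By controllability, a density is obtained by applying independent Gaussian inputs and discarding the first $n$ steps.

Let $\mathfrak B(G)$ be the space of length-$N$ input-output trajectories of a controllable realization of $G$. Lemma 1 below shows that the choice of realization does not matter. We call $G\in\mathcal G_n$ an *explanation* of the data if $\mathbf D\in\mathfrak B(G)$.

Data without an explanation have certainly been poisoned. Data with an explanation must be accepted by any detector that accepts all genuine trajectories of plants in $\mathcal G_n$. We seek the explanations that the attacker can produce.

### C. Data Representation

**Lemma 1.** Let $(A,B,C)$ be a controllable realization of $G$, and let $\eta,\xi$ be polynomial rows of degree less than $N$.

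1. $\eta G$ is polynomial if and only if $\sum_j\eta_jCA^j=0$.
2. $(\eta y)(0)=(\xi u)(0)$ on all length-$N$ trajectories if and only if $\eta G=\xi$.

*Proof.* Put $c=\sum_j\eta_jCA^j$ and $\xi^\circ=\sum_j\sum_{l<j}\eta_jCA^{j-1-l}Bz^l$. The dynamics give
$$(\eta y)(0)=cx(0)+(\xi^\circ u)(0).$$
The identity
$$z^j(zI-A)^{-1}=\sum_{l<j}z^lA^{j-1-l}+A^j(zI-A)^{-1}\tag{1}$$
gives $\eta G=\xi^\circ+c(zI-A)^{-1}B$. By controllability, the last term vanishes only if $c=0$. Both claims follow. ∎

**Lemma 2.** There are a polynomial $\chi\ne0$ and a polynomial matrix $\Phi$, both of degree at most $n$, such that $\bar G_{\mathcal U}\Phi\bar G_{\mathcal U}=\chi\bar G_{\mathcal U}$. The left and right kernels of $\bar G_{\mathcal U}$ have polynomial bases of degree at most $n$.

*Proof.* The case $\bar G_{\mathcal U}=0$ is trivial. Otherwise, let $\pi=\det(zI-\bar A)$. By the Schur determinant formula, $\pi$ times any minor of $\bar G_{\mathcal U}$ is a polynomial of degree at most $n$.

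Choose a largest invertible submatrix $G_0$. Let $\chi=\pi\det G_0$, and let $\Phi$ be $\pi\operatorname{adj}G_0$ padded with zeros. The identity holds because the Schur complement of $G_0$ vanishes. The rows of $\chi I-\bar G_{\mathcal U}\Phi$ and the columns of $\chi I-\Phi\bar G_{\mathcal U}$ span the two kernels. By Cramer's rule, their entries are polynomials of degree at most $n$. ∎

**Lemma 3.** Suppose that $\mathscr H_T(u)$ has $K\ge mT$ columns. It has full row rank for almost every $u$. If $K>mT$, a given nonzero $w\in\mathbb R^K$ lies outside its row space for almost every $u$.

*Proof.* It suffices to find one input for which $\mathscr H_T(u)$, with $w^\top$ appended in the second case, has full row rank. Take $mT$ distinct positive nodes $\lambda_l$, and set
$$s(k)=\sum_l\lambda_l^k,\qquad u_j(k)=s(k+(j-1)T).\tag{2}$$
The rows of $\mathscr H_T(u)$ are $mT$ consecutive shifts of $s$. They span the same space as the $mT$ independent Vandermonde vectors $(\lambda_l^k)_{k<K}$.

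For the second claim, expand $w$ in a Vandermonde basis with $K$ positive nodes. Choose $mT$ of these nodes, omitting one whose coefficient is nonzero. ∎

From now on, put
$$K=N-2n,\qquad H=\mathscr H_{2n}(\mathbf u^{[0,N-2]})\in\mathbb R^{2nm\times K}.$$
Each row of an explanation can be written as $G_i=b_i/a_i$, with $a_i$ monic of degree $n$ and $\deg b_i<n$. Writing $\tilde{\mathbf y}_{\mathcal S}=\mathbf y_{\mathcal S}$, Lemma 1 gives
$$a_i\tilde{\mathbf y}_i=b_i\mathbf u\quad\text{on }[0,N-n-1].\tag{3}$$
Two solutions of (3) satisfy $(a_i'b_i-a_ib_i')\mathbf u=0$ on $[0,K-1]$. Hence, *if $H$ has full row rank, there is at most one explanation, and it satisfies $G_{\mathcal S}=\bar G_{\mathcal S}$.* To find it, one solves the linear equations (3), checks the McMillan degree of the resulting candidate, and solves for its initial state.

## III. Fundamental Limitations of the Attacker

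We first characterize the forgeable models, then show that the required data length is optimal, and finally make the characterization explicit.

### A. Exact Characterization of Forgeable Models

Borrowing a term from [15], define the *hidden behavior*
$$\mathcal N(G)=\{(u,y_{\mathcal S}):(u,y_{\mathcal S},0)\in\mathfrak B(G)\}.$$
For the true plant, it consists of the changes to the protected data that the attacker cannot see. Consider the condition
$$G_{\mathcal S}=\bar G_{\mathcal S}\quad\text{and}\quad\mathcal N(\bar G)\subseteq\mathcal N(G).\tag{4}$$

**Theorem 1.** Let $N\ge N^\star:=2n(m+1)+1$.

1. For every attack, a.s., the data either have no explanation or have exactly one, which satisfies (4).
2. For every $G\in\mathcal G_n$ satisfying (4), there is a linear attack under which $G$ always explains the data.

For a target $G$ fixed in advance, the necessity of (4) is the familiar kernel argument of estimation with unknown inputs (cf. [16]). The difficulty is that the attacker need not fix a target. It succeeds if any member of a continuum of models fits, and that member may depend on the secret. The next lemma reduces this continuum to finitely many subspaces.

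**Lemma 4.** Let $K\ge1$ and $\mathcal Z=\{\zeta:(\zeta,0)\in\mathfrak B(\bar G_{\mathcal U})\}$. As $\beta$ ranges over the polynomial rows of degree less than $2n$, the subspace
$$W_\beta=\{(\beta\zeta)^{[0,K-1]}:\zeta\in\mathcal Z\}$$
takes only finitely many values.

*Proof.* Identify $\mathbb R^K$ with the polynomials $r$ of degree less than $K$. Then $r\perp W_\beta$ means that the functional $(r\beta u)(0)$ on $\mathfrak B(\bar G_{\mathcal U})$ vanishes whenever $y_{\mathcal U}=0$. Equivalently, it is a linear function of $y_{\mathcal U}$. By Lemma 1, this holds exactly when
$$r\beta=\eta\bar G_{\mathcal U}\tag{5}$$
for a polynomial row $\eta$ of degree less than $N$.

Let $\mathfrak I$ be the ideal of polynomials $r$ for which (5) has a polynomial solution of any degree. If $\mathfrak I\ne0$, then $\beta$ lies in the rational row space of $\bar G_{\mathcal U}$. Lemma 2 then gives $\chi\beta=(\beta\Phi)\bar G_{\mathcal U}$, so $\chi\in\mathfrak I$. Thus $\mathfrak I$ is zero or is generated by one of the finitely many monic divisors of $\chi$.

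Suppose that $W_\beta^\perp\ne0$. Choose $r_*\in W_\beta^\perp$ of largest degree $e$, with a solution $\eta_*$ of (5) of degree less than $N$. It remains to prove
$$W_\beta^\perp=\{r\in\mathfrak I:\deg r\le e\},$$
since $\mathfrak I$ and $e<K$ have finitely many possible values. The inclusion $\subseteq$ is clear.

Take $r$ in the right-hand side and a polynomial solution $\eta$ of least degree $\delta$. Suppose that $\delta\ge N$. The rational row $\kappa=\eta-(r/r_*)\eta_*$ lies in the left kernel of $\bar G_{\mathcal U}$ and has the same degree and leading coefficient as $\eta$.

Row reduction [17, Sec. 6.3] of the basis in Lemma 2 gives a polynomial kernel basis $\kappa_j$ with degrees $\delta_j\le n$ and linearly independent leading coefficients. Leading terms therefore cannot cancel in a rational combination of the $\kappa_j$. Hence the leading coefficient of $\kappa$ is a real combination of theirs, say with weights $\alpha_j$. The polynomial row $\eta-\sum_j\alpha_jz^{\delta-\delta_j}\kappa_j$ solves (5) and has degree less than $\delta$, a contradiction. Thus $\delta<N$ and $r\in W_\beta^\perp$. ∎

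We also use the following facts from semialgebraic geometry [18, Chs. 2, 3, 6, 7]:

- Sets defined by polynomial conditions and quantifiers over real variables are semialgebraic.
- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic set-valued map with nonempty values on an open set has a selection that is $C^1$ on some open ball.

*Proof of Theorem 1.* **Part 1.** By independence, we may fix $\omega$. Call $v$ *bad* if the resulting data have an explanation violating (4). The datasets with such an explanation form a semialgebraic set, so the bad points form a Borel set.

Choose one nonzero vector from each nonzero $W_\beta$. Call $v$ *regular* if $H$ has full row rank and its row space contains none of these vectors. Since $K>2nm$, Lemmas 3 and 4 show that almost every $v$ is regular. At regular points, the explanation is unique if it exists.

Let $\mathcal F$ be a fiber of the linear map $v\mapsto\mathbf y_{\mathcal U}$. By Fubini's theorem, it suffices to show that the regular bad points have measure zero in $\mathcal F$. On $\mathcal F$, the record $\tilde{\mathbf y}_{\mathcal U}$ is constant, so these points form a semialgebraic set. Suppose that it has positive measure. It then contains a ball $\mathcal O$, open in $\mathcal F$, on which the coefficients of $(a_i,b_i)$, $i\in\mathcal U$, can be chosen as $C^1$ functions of $v$.

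Fix $i\in\mathcal U$ and a point of $\mathcal O$, and write $(a,b)=(a_i,b_i)$. Differentiate (3) along a direction of $\mathcal F$ whose input component is $\zeta$. This gives
$$\dot a\,\tilde{\mathbf y}_i=\dot b\,\mathbf u+b\zeta\quad\text{on }[0,N-n-1].$$
Applying $a$ and using (3) again, we obtain
$$(\dot ab-a\dot b)\mathbf u=ab\,\zeta\quad\text{on }[0,K-1].\tag{6}$$
Both polynomial rows in (6) have degree less than $2n$, so the left-hand side lies in the row space of $H$. As the direction varies, $\zeta$ ranges over all of $\mathcal Z$. Hence that row space contains $W_{ab}$, and regularity forces $W_{ab}=0$. Since $H$ has full row rank, (6) now gives $\dot ab-a\dot b=0$.

Thus $b/a$ has zero derivative in every direction at every point of $\mathcal O$. A single $G$, with $G_{\mathcal S}=\bar G_{\mathcal S}$, therefore explains the data throughout $\mathcal O$. The differences of these datasets lie in $\mathfrak B(G)$ and span $\mathcal N(\bar G)\times\{0\}$. So $G$ satisfies (4), which contradicts the choice of $\mathcal O$.

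**Part 2.** The attacker chooses $(u',y'_{\mathcal S})$, linearly in $\mathbf y_{\mathcal U}$, such that $(u',y'_{\mathcal S},\mathbf y_{\mathcal U})\in\mathfrak B(\bar G)$. Since $G_{\mathcal S}=\bar G_{\mathcal S}$, it can then choose $\tilde{\mathbf y}_{\mathcal U}$ linearly such that $(u',y'_{\mathcal S},\tilde{\mathbf y}_{\mathcal U})\in\mathfrak B(G)$. By (4), the trajectory $(\mathbf u-u',\mathbf y_{\mathcal S}-y'_{\mathcal S},0)$ also lies in $\mathfrak B(G)$. The sum of these two trajectories is $\mathbf D$. ∎

From length $N^\star$ on, nonlinearity and randomization add no forgeable models. This length costs DeePC nothing. Indeed, PE of order $n+T_{\mathsf p}+T_{\mathsf f}$, with $T_{\mathsf p}\ge n$ and prediction horizon $T_{\mathsf f}\ge1$, already requires $N\ge2n(m+1)+m$.

### B. Optimality of the Data Length

With one sample fewer, the attacker can leave a one-parameter family of models open and let the secret select one of them.

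**Proposition 1.** Let $n>m$, $N=N^\star-1$, $\mathcal S=\emptyset$, and let $\bar G$ be the $m\times m$ matrix $\operatorname{diag}(z^{-1},\dots,z^{-1},z^{-2})$. There is an attack under which the data a.s. have an explanation violating (4).

*Proof.* Here $K=2nm$, so $H$ is square. Both $H$ and its leading principal submatrix of order $K-1$ are a.s. invertible. To see this, note that for the input (2), $H$ is the positive definite matrix $(s(i+k))_{i,k}$ up to a row permutation that fixes the last row.

The outputs reveal $\mathbf u^{[0,N-3]}$, and hence the first $K-1$ columns of $H$. The attacker computes the unique polynomial row $\Delta$ of degree less than $2n$ whose last entry is monic of degree $2n-1$ and which satisfies $\Delta\mathbf u=0$ on $[0,K-2]$. Since $H$ is invertible, $(\Delta\mathbf u)(K-1)\ne0$.

Write $\Delta=\Delta_0+z^n\Delta_1$ with $\deg\Delta_0,\deg\Delta_1<n$. For $k\in[0,N-n-2]$, the attacker sets
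$$\tilde{\mathbf y}_m(k)=(\Delta_1\mathbf u)(k),\qquad\tilde{\mathbf y}_m(k+n)=-(\Delta_0\mathbf u)(k).$$
These formulas use only $\mathbf u^{[0,N-3]}$, and they agree where they overlap by the choice of $\Delta$. The attacker also sets $\tilde{\mathbf y}_m(N-1)=\omega$, a standard Gaussian variable, and replaces the other channels by zero.

For every $\tau\in\mathbb R$, the pair
$$a=z^n+\tau,\qquad b=\tau\Delta_1-\Delta_0$$
satisfies (3) for channel $m$ on $[0,N-n-2]$. The one remaining equation is
$$\omega+(\Delta_0\mathbf u)(N-n-1)=\tau\,(\Delta\mathbf u)(K-1).$$
It has a unique solution $\tau$, which has a density given $\mathbf u$.

A common root $\lambda$ of $a$ and $b$ satisfies $\Delta(\lambda)=0$ and $\tau=-\lambda^n$. This excludes only finitely many values of $\tau$, so $a$ and $b$ are a.s. coprime. The observer-form realization of (3) is then minimal, and $G=e_mb/a$ explains the data.

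Finally, the coefficient of $z^{n-1}$ in the last entry of $b$ is $\tau$ minus a function of $\mathbf u$, so it is a.s. nonzero. The impulse $\zeta$ in input $m$ at time $N-2$ lies in $\mathcal N(\bar G)$, whereas $(b\zeta)(N-n-1)\ne0$. Hence $\zeta\notin\mathcal N(G)$. ∎

### C. Informativity of Unprotected Data

We now solve (4) for right-invertible channels. Let $(A,B,C)$ be a minimal realization of $G$. Let $(A_h,C_h)$ be the restriction of $(A,C_{\mathcal U})$ to the unobservable subspace of $(A,C_{\mathcal S})$, and let $d$ be the dimension of that subspace. The pair $(A_h,C_h)$ is observable.

**Theorem 2.** Let $N\ge N^\star$, $G\in\mathcal G_n$, and $G_{\mathcal S}=\bar G_{\mathcal S}$. Suppose that $G_{\mathcal U}$ or $\bar G_{\mathcal U}$ is right invertible. Then (4) holds if and only if
$$G_{\mathcal U}=\big(M_0+C_h(zI-A_h)^{-1}L\big)\bar G_{\mathcal U}\tag{7}$$
for some $M_0\in\mathbb R^{q\times q}$ and $L\in\mathbb R^{d\times q}$.

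*Proof.* By Lemma 1, the linear equations satisfied on $\mathcal N(G)$ are exactly $(\eta_{\mathcal S}y_{\mathcal S})(0)=(\xi u)(0)$, where $\deg\eta<N$ and $\xi=\eta G$ is polynomial. Hence (4) is equivalent to the following property.

(P) Whenever $\deg\eta<N$ and $\eta G$ is polynomial, there is a polynomial row $\eta'$ of degree less than $N$ with $\eta_{\mathcal U}G_{\mathcal U}=\eta'\bar G_{\mathcal U}$.

Assume (7), and denote its left factor by $M$. If $\eta G$ is polynomial, then $\sum_j\eta_jCA^j=0$. Restricting this identity to the unobservable subspace gives
$$\sum_j\eta_{\mathcal U,j}C_hA_h^j=0.\tag{8}$$
By (1), $\eta'=\eta_{\mathcal U}M$ is polynomial. Its degree is less than $N$ because $M$ is proper, so (P) holds.

Conversely, assume (P). Apply it to $\eta=\alpha e_i^\top$ for each $i\in\mathcal U$, where $\alpha$ is a multiple of $\det(zI-A)$ of degree $N-1$. This gives $G_{\mathcal U}=M\bar G_{\mathcal U}$ with a proper matrix $M=\sum_{j\ge0}M_jz^{-j}$. Under either rank hypothesis, $\bar G_{\mathcal U}$ is right invertible, so the row $\eta'$ in (P) must equal $\eta_{\mathcal U}M$.

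Take any $\eta_{\mathcal U}$ of degree at most $n$ satisfying (8). The row $\sum_j\eta_{\mathcal U,j}C_{\mathcal U}A^j$ vanishes on the unobservable subspace, so it equals $-\sum_{j<n}\eta_{\mathcal S,j}C_{\mathcal S}A^j$ for some $\eta_{\mathcal S}$. By Lemma 1 and (P), $\eta_{\mathcal U}M$ is polynomial. Equivalently, $\sum_j\eta_{\mathcal U,j}M_{l+j}=0$ for all $l\ge1$. Since this holds for every such $\eta_{\mathcal U}$, there are matrices $L_l$ with
$$\operatorname{col}(M_l,\dots,M_{l+n})=\operatorname{col}(C_h,\dots,C_hA_h^n)L_l.$$
Comparing consecutive values of $l$ and using observability gives $L_{l+1}=A_hL_l$. Thus $M_l=C_hA_h^{l-1}L_1$, which is (7). ∎

The operator can check right invertibility on the explanation itself. When the check succeeds, (7) a.s. determines the true plant up to $q(q+d)$ parameters, whatever the number of inputs. Under the observability assumption of [1], only $M_0$ remains.

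**Corollary 1.** Let $N\ge N^\star$. Suppose that the plant has order $n$, $(\bar A,\bar C_{\mathcal S})$ is observable, and $\bar G_{\mathcal U}$ is right invertible. Then, a.s., the data have an explanation if and only if there is a matrix $M_0$ with $\tilde{\mathbf y}_{\mathcal U}(k)=M_0\mathbf y_{\mathcal U}(k)$ for all $k$.

*Proof.* Such data are explained by $\operatorname{col}(\bar G_{\mathcal S},M_0\bar G_{\mathcal U})$. Conversely, an explanation $G$ a.s. satisfies (4). Then $G_{\mathcal S}$ has McMillan degree $n$, so $d=0$ and $G_{\mathcal U}=M_0\bar G_{\mathcal U}$. Both $\mathbf D$ and $(\mathbf u,\mathbf y_{\mathcal S},M_0\mathbf y_{\mathcal U})$ lie in $\mathfrak B(G)$. They coincide because $(A,C_{\mathcal S})$ is observable. ∎

If the unprotected outputs reveal the input, secrecy gives no such benefit.

**Proposition 2.** Let $N\ge N^\star$. Suppose that $\bar C_{\mathcal U}\bar B$ has full column rank, and that
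$$\begin{bmatrix}zI-\bar A&-\bar B\\\bar C_{\mathcal U}&0\end{bmatrix}$$
has full column rank for all $z\in\mathbb C$. Then every $G\in\mathcal G_n$ with $G_{\mathcal S}=\bar G_{\mathcal S}$ satisfies (4).

*Proof.* If $y_{\mathcal U}=0$, then $u(k)=Fx(k)$ for $k\le N-2$, where $F=-(\bar C_{\mathcal U}\bar B)^\dagger\bar C_{\mathcal U}\bar A$. The pair $(\bar A+\bar BF,\bar C_{\mathcal U})$ is observable by the Hautus test, so $x=0$ on $[0,N-1]$. An element of $\mathcal N(\bar G)$ therefore vanishes except for $u(N-1)$. By strict properness, it belongs to every $\mathcal N(G)$. ∎

Proposition 2 covers unprotected full-state measurements with $\bar B$ of full column rank. The next section shows how to secure this case too.

## IV. Calibrated DeePC

The operator can enlarge what is hidden from the attacker by leaving some samples unstored. We use this to reduce the ambiguity to one gain per channel, and then determine the gains from clean samples.

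### A. Offline Phase: Withholding Samples

Put $t_i=N+(2n+1)i$ for $i\in\mathcal U$, and extend the experiment to length $N'=t_q+2n+1$. The input and protected outputs are stored throughout, and the unprotected outputs are stored in full on $[0,N-1]$. On $[N,N'-1]$, use one of two rules.

- **Keep rule:** of the unprotected samples, store only $\mathbf y_i(t_i)$, $i\in\mathcal U$.
- **Drop rule:** store every unprotected sample except $\mathbf y_i(t_i)$, $i\in\mathcal U$.

Assumption 1 now refers to the extended input, and $f$ acts on the stored unprotected samples only. An explanation is a $G\in\mathcal G_n$ with a length-$N'$ trajectory that matches all retrieved data.

The keep rule adapts the idea of linearly homomorphic authentication tags [19]. The recent inputs serve as the key, and the plant computes the tag.

**Theorem 3.** Let $N\ge N^\star$. Suppose that the keep rule is used, or that the drop rule is used and $\bar G_{\mathcal U}$ is right invertible. For every attack, a.s., any explanation satisfies
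$$G_{\mathcal S}=\bar G_{\mathcal S},\qquad G_i=\mu_i\bar G_i\quad(i\in\mathcal U)\tag{9}$$
for some real numbers $\mu_i$.

*Proof.* Let $\mathcal T$ be the space of inputs supported on $[N,N'-1]$ whose response from rest under $\bar G_{\mathcal U}$ vanishes at every stored position. Fix $\omega$ and a coset $v+(\{0\}\times\mathcal T)$ on which $H$ has full row rank. Almost every coset has this property.

The attacker's observations are constant on the coset, and hence so are the retrieved data on $[0,N-1]$. At most one $G$ can therefore occur as an explanation on the coset, and it has $G_{\mathcal S}=\bar G_{\mathcal S}$. The points that it explains form an affine subset, which either has measure zero or is the whole coset. By Fubini's theorem, it suffices to prove (9) in the second case.

Subtract two datasets whose inputs differ by $\zeta\in\mathcal T$. The difference is matched by a trajectory of $G$ that vanishes on $[0,N-1]$. In a minimal realization, this trajectory starts from rest. Consequently, *the response from rest of $G_{\mathcal U}$ to each $\zeta\in\mathcal T$ vanishes at every stored position.*

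**Keep rule.** Take any input on $[t_i-2n,t_i-1]$ whose response from rest under $\bar G_i$ vanishes at $t_i$. Use the next $n$ steps to return the true state to zero, and apply zero input at all other times. The resulting input lies in $\mathcal T$.

Hence the row of the first $2n$ Markov parameters of $G_i$ vanishes on the kernel of the corresponding row of $\bar G_i$. It is therefore $\mu_i$ times that row for some $\mu_i$. Since $G_i-\mu_i\bar G_i$ has order at most $2n$, it vanishes.

**Drop rule.** Identify a signal with the series $\sum_kw(k)z^{-k}$, truncated at time $N'-1$ when needed. If a rational function has a denominator of degree at most $l$ and its coefficients of $z^{-1},\dots,z^{-l}$ vanish, then it is a polynomial.

Let $\kappa$ belong to the right kernel basis of Lemma 2. Then $z^{-(N+n)}\kappa\in\mathcal T$. All samples on $[N,N+2n]$ are stored, so the coefficients of $z^n,\dots,z^{-n}$ in $G_{\mathcal U}\kappa$ vanish. This vector has degree less than $n$ and a denominator of degree at most $n$, so it is zero. Hence $G_{\mathcal U}=M\bar G_{\mathcal U}$ for a rational matrix $M$.

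Right invertibility gives $\bar G_{\mathcal U}\Phi=\chi I$. The input $z^{-t_i}\Phi e_i/\chi$ starts no earlier than $t_i-n$. Its true unprotected response is an impulse at the unstored position $(i,t_i)$, so it lies in $\mathcal T$. Its response under $G_{\mathcal U}$ is $z^{-t_i}Me_i$.

The vector $Me_i=G_{\mathcal U}\Phi e_i/\chi$ has degree less than $n$ and a denominator of degree at most $2n$. Since $(i,t_i)$ is the only unstored position in $[t_i-n,t_i+2n]$, we conclude that $Me_i=\mu_ie_i$ for a constant $\mu_i$. ∎

No rule for withholding unprotected samples can remove the gains, because the attacker can always rescale a channel.

For $q\ge2$ and right-invertible $\bar G_{\mathcal U}$, the drop rule also withholds the fewest samples possible. With fewer than $q$ omissions, some unprotected channel $j$ is complete. Adding it to another unprotected channel $i$ produces the explanation $G_i=\bar G_i+\bar G_j$, which violates (9).

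### B. Online Phase: Calibration and Control

As in [1], clean measurements $(u^{[-T_{\mathsf p},-1]},y^{[-T_{\mathsf p},-1]})$ are available when the controller starts. At each time, DeePC minimizes the MPC cost over predictions that satisfy the input and output constraints. It requires that the latest $T_{\mathsf p}$ samples, followed by the prediction, lie in the column space of the depth-$(T_{\mathsf p}+T_{\mathsf f})$ Hankel matrix of the data.

**Algorithm 1 (Calibrated DeePC).**

1. From the offline data, compute the explanation $G$ and its rows $G_i=b_i/a_i$. Raise an alarm and stop if there is no explanation or if a row of $G_{\mathcal U}$ is zero.
2. From the clean measurements, compute
$$\hat\mu_i=\frac{(b_iu)(-T_{\mathsf p})}{(a_iy_i)(-T_{\mathsf p})},\qquad i\in\mathcal U.$$
3. Divide each retrieved channel $i\in\mathcal U$ by $\hat\mu_i$. Run full-output DeePC from $k=0$ with the rescaled data on $[0,N-1]$.

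**Theorem 4.** In the setting of Theorem 3, suppose that no row of $\bar G_{\mathcal U}$ is zero, $T_{\mathsf p}\ge n+1$, and $N\ge(m+1)(n+T_{\mathsf p}+T_{\mathsf f})-1$. Let $u^{[-T_{\mathsf p},-1]}$ have a density and be independent of $(v,\omega)$. The following statements hold a.s.

1. Without an attack, Algorithm 1 raises no alarm.
2. Under any attack, either it raises an alarm or, at every $k\ge0$, its optimization problem has the same feasible and optimal predictions as MPC for the true plant. This includes the constraints on unprotected outputs.

*Proof.* Without an attack, $\bar G$ is a.s. the unique explanation, which proves the first claim.

Suppose that no alarm is raised. By Theorem 3, (9) holds with all $\mu_i\ne0$. Thus $\mu_ia_i\bar G_i=b_i$, and Lemma 1 gives
$$\mu_i(a_iy_i)(-T_{\mathsf p})=(b_iu)(-T_{\mathsf p}).$$
The right-hand side is a.s. nonzero, since $b_i\ne0$ is independent of the online input. Therefore $\hat\mu_i=\mu_i$, and the rescaled data lie in $\mathfrak B(\bar G)$.

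By Lemma 3, their input is a.s. PE of order $n+T_{\mathsf p}+T_{\mathsf f}$. For a controllable plant of order at most $n$, the Fundamental Lemma [3] states that the Hankel columns then span exactly the trajectories of length $T_{\mathsf p}+T_{\mathsf f}$. By observability, the past window determines the state. The DeePC and MPC predictions therefore range over the same set, as in [2], and the two problems have the same cost. ∎

Step 2 uses $n+1$ clean samples, independently of $m$ and $p$. These samples fit in the initial window of DeePC, so no output-truncated phase is needed. The set $\mathcal S$ may be empty.

## V. Examples

### A. No Protected Output

Let $\bar G=(z-3)/(z^2-4)$, $n=2$, and $N\ge N^\star=9$. By Theorems 1 and 2, the nonzero forgeable models are exactly $\mu(z-3)/a(z)$, where $\mu\ne0$ and $a$ is a monic quadratic with $a(3)\ne0$. The attacker can move the poles but cannot conceal the nonminimum-phase zero.

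For instance, setting $\tilde{\mathbf y}(k)=\mathbf y(k)-4\mathbf y(k-2)$ for $k\ge2$ makes this unstable plant appear to be the stable system $(z-3)/z^2$. Under the drop rule, this attack fails at time $t_1+2$, where it needs the missing sample. By Theorem 3, every other attempt to move the poles also fails a.s.

### B. Inverted Pendulum

The example of [1] has $n=4$, $m=1$, and $N=120$, whereas $N^\star=17$. The protected position and angle observe the state, and only the velocity is unprotected. Under Assumption 1, Corollary 1 shows that every change other than a rescaling of the velocity record is detected a.s., even without withholding samples.

If the scale is nonzero, one nonzero clean velocity sample in the initial window determines it, because the protected outputs give the state there. By comparison, the excitation condition of Secure DeePC with $T_{\mathsf p}=10$ requires at least 39 online samples.

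## VI. Conclusion

For noise-free plants with a secret random initial state and input, we characterized the forgeable models by an inclusion of hidden behaviors. The characterization holds from $2n(m+1)+1$ samples on, and this length is optimal for $n>m$. Withholding suitable samples leaves only channel gains undetermined, and Calibrated DeePC recovers them under the conditions of Theorem 4.

All tests here are exact, and some depend on only a few samples. We have not established robustness to noise. Determining how many samples must be withheld at a given noise level is the natural next problem.
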